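# Every Split Is a Partition: Kernel Ridge Regression with Data-Dependent Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study partitioned Kernel Ridge Regression (KRR) when the training points are grouped after they have been seen. The theory of Tandon, Si, Ravikumar and Dhillon concerns a fixed partition of the input space, whereas a clustering algorithm returns a split of the sample. We ask which splits correspond to partitions, and show that all of them do. For any bounded kernel and any distribution, with high probability, every split of $n$ samples into any number of groups is matched by a partition whose cells have the same covariance operators, up to a factor $1\pm\epsilon$ and an additive $O_\epsilon(\log n/n)$. This order is optimal even for a single group. When the groups are not too small, the partition also has the same effective dimensionalities, so the goodness of a partition cannot be overfitted. We then give a polynomial-time rule for routing test points, under which the fixed-partition error bound holds for arbitrary covariate-based splits. Finally, we show that the required group size is optimal, and that routing to the nearest centroid can fail.

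## 1 Introduction

Kernel Ridge Regression is statistically well understood, but solving it on $n$ points takes $O(n^3)$ time. A common remedy is to divide the points into $m$ groups, fit each group separately, and answer a test point with one of the $m$ fits. Tandon, Si, Ravikumar and Dhillon [1] analyze this scheme when the groups are induced by a partition $C_1,\dots,C_m$ of the input space that is fixed in advance. For a target $f^*$ in the kernel space, the leading terms of their error bound are
$$\lambda\|f^*\|_{\mathcal H}^2+\frac{\sigma^2}{n}\,g(\lambda)S(\lambda).\tag{1}$$
Here $S(\lambda)$ is the effective dimensionality, and $g(\lambda)$ is their *goodness measure* of the partition. The key step is that the empirical covariance of each cell is close to its population covariance.

In the experiments of [1], however, the groups come from clustering the training points. The goodness is estimated on the same points, and it is proposed as a guide for choosing the partition. The points of a group are then no longer independent draws from a cell. Indeed, there may be no cell: a graph partitioner, or a search for small empirical goodness, returns one of $m^n$ labellings of the sample and says nothing about new inputs.

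In this paper, we ask: **which splits of the sample behave like partitions of the input space?** One would expect the answer to depend on the complexity of the clustering method. It does not. We prove the following.

1. With high probability, *every* split has a partition with the same cell masses and covariances (Theorem 1). The accuracy does not depend on $m$. Up to a factor $\log^3(1/\epsilon)$, it is the accuracy that matrix concentration gives for one fixed cell.
2. If each group has $n_i\gtrsim\lambda^{-1}\log n$ points, the partition can be chosen to have the same goodness as well (Theorem 2).
3. Under the same condition, an explicit routing rule achieves (1), with the *empirical* goodness and a leading constant near one, for every split chosen without the responses (Theorem 3). The rule uses $\lceil\epsilon n\rceil$ unlabeled inputs.
4. The logarithm in the condition is necessary, for every routing rule. It is not needed for fixed partitions, so it is the price of choosing the split from the data (Proposition 1).

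### 1.1 Related Work

The analyses in [1, 2, 3] use partitions chosen independently of the sample. The classical theory of data-dependent partitions [4] requires a family of bounded combinatorial complexity, and [5] treats Gaussian kernels on Voronoi cells centred at sample points. ParK [6] builds its cells from the data in feature space, and its guarantees are for fixed design. We know of no random-design guarantee for unrestricted splits.

For one fixed cell, Theorem 1 reduces to the covariance concentration of Rudelson [7] and its matrix Bernstein form [8]. Blanc and Valiant [9] show that an adversary who deletes sample points adaptively is no stronger than one who alters the distribution, provided the learner keeps only a polynomially smaller random subsample. We match only second moments, but keep the whole sample.

Theorem 1 is a dense model theorem. Its first step, a duality argument, is the standard one [10, 11]; see [12] for colourings of sparse random sets and [13] for a recent matrix version. The new work lies in the dual statement, a relative deviation bound for minima of indefinite quadratic forms. Contraction inequalities [14] and bounds for projective clustering [15] give additive errors of order $n^{-1/2}$. General optimistic bounds [16, 17] apply to nonnegative losses and lose several logarithms.

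Our proof borrows Gaussian changes of measure [18, 19], their combination with chaining [20], and truncated chaining with brackets [21]. A greedy orthogonalization makes the scales square-summable, in the spirit of Talagrand's ellipsoid theorem [22]. The routing rule is exponential-potential load balancing [23] with matrix weights [24].

Section 2 fixes notation and Section 3 defines the estimator. Section 4 states the main results, and Section 5 specializes them. Section 6 gives two negative examples. The proofs are in the Appendix.

## 2 Preliminaries and Problem Setup

**Kernel Ridge Regression.** Let $K$ be a measurable kernel on $\mathcal X$ with separable RKHS $\mathcal H$, and let $\phi_x=K(x,\cdot)$. We observe $n\ge2$ i.i.d. pairs $(x_j,y_j)$, where $x_j\sim\mathcal P$ and $y_j=f^*(x_j)+\eta_j$. The noise satisfies $\mathbb E[\eta_j\mid x_j]=0$ and $\mathbb E[\eta_j^2\mid x_j]\le\sigma^2$. The error of a predictor is $\mathrm{Err}(f)=\|f-f^*\|_{L_2(\mathcal P)}^2$.

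We take $\mathcal P$ to be atomless. This loses nothing: one may append to $x$ an independent uniform coordinate that the kernel ignores, which allows randomized assignment of atoms. Throughout, $0<\epsilon,\delta\le1/2$, and $C$ denotes a sufficiently large absolute constant that may change from line to line.

**Partitions.** A *partition* consists of disjoint measurable sets $C_1,\dots,C_m$ covering $\mathcal X$. Following [1], put
$$p_i=\mathcal P(C_i),\qquad \Sigma_i=\mathbb E[\phi_x\otimes\phi_x\,\mathbf 1(x\in C_i)],\qquad S_i(\mu)=\mathrm{Tr}\big(\Sigma_i(\Sigma_i+\mu I)^{-1}\big).$$
Write $S(\mu)$ for the last quantity when there is one cell. The goodness is $g(\lambda)=\sum_iS_i(\lambda p_i)/S(\lambda)$.

**Splits.** A *split* consists of disjoint nonempty sets $D_1,\dots,D_m$ covering $[n]$. Put $n_i=|D_i|$, $\hat p_i=n_i/n$, $\lambda_i=\lambda\hat p_i$, and
$$\hat\Sigma_i=\frac1n\sum_{j\in D_i}\phi_{x_j}\otimes\phi_{x_j},\qquad A_i=\hat\Sigma_i+\lambda_iI,\qquad \hat S_i=\mathrm{Tr}(\hat\Sigma_iA_i^{-1}).$$
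Write $\hat S(\lambda)$ for the last quantity when there is one group. The empirical goodness $\hat g(\lambda)=\sum_i\hat S_i/\hat S(\lambda)$ is the quantity plotted in [1].

**Closeness.** For numbers or self-adjoint operators, $A\approx_{\epsilon,\tau}B$ means
$$(1-\epsilon)B-\tau I\preceq A\preceq(1+\epsilon)B+\tau I.$$

## 3 The Routed Estimator $\hat f_C$

Given a split, the local fits are those of [1]:
$$\hat f_i=\arg\min_{f\in\mathcal H}\ \frac1{n_i}\sum_{j\in D_i}(y_j-f(x_j))^2+\lambda\|f\|_{\mathcal H}^2 .$$
Any partition into $m$ cells turns them into a predictor $\hat f_C$, equal to $\hat f_i$ on $C_i$.

We build the partition from $N=\lceil\epsilon n\rceil$ further independent inputs $x'_1,\dots,x'_N\sim\mathcal P$. These need no responses. They may be set aside before clustering, or they may be the first test inputs. Let $a_i(x)=A_i^{-1/2}\phi_x$ and $\gamma=\epsilon\min_i\lambda_i$. Start from operators $X_1=\dots=X_m=0$, and do the following for $t=1,\dots,N$.

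1. Define $\rho_t(x)=\arg\min_i\langle a_i(x),(e^{X_i}-I)a_i(x)\rangle$, breaking ties by the smallest index.
2. For $i=\rho_t(x'_t)$, add $\gamma\,a_i(x'_t)\otimes a_i(x'_t)$ to $X_i$.

Finally, draw $T$ uniformly from $[N]$ and set $C_i=\{x:\rho_T(x)=i\}$.

A group thus becomes expensive in those directions where it has received many inputs relative to its training data. Let $\mathbf K_i$ be the kernel matrix of group $i$, and let $\mathbf k_i(x)=(K(x,x_j))_{j\in D_i}$. Then
$$\langle a_i(x),a_i(x')\rangle=\lambda_i^{-1}\big(K(x,x')-\mathbf k_i(x)^\top(\mathbf K_i+n_i\lambda I)^{-1}\mathbf k_i(x')\big).$$
Since each $X_i$ has finite rank, the rule runs in polynomial time using only kernel evaluations.

## 4 Generalization Error of $\hat f_C$

### 4.1 Assumptions

The first assumption is in force throughout.

**Assumption 1 (Bounded kernel).** $K(x,x)\le1$ for all $x$.

The second is used only in Theorems 2 and 3.

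**Assumption 2 (Group size, with exponent $a$).** $\lambda n_i\ge C\epsilon^{-a}\log(n/\delta)$ for all $i$.

Both can be checked by the user. We assume nothing about the eigenfunctions, the eigenvalues or the shape of the groups.

### 4.2 Covariance Control

**Theorem 1 (Every split is a partition).** *Let*
$$\tau=\frac{C\log^3(1/\epsilon)\,\log(n/\delta)}{\epsilon\,n}.$$
*With probability at least $1-\delta$, for every $m$ and every split $D_1,\dots,D_m$, there is a partition $C_1,\dots,C_m$ such that*
$$\Sigma_i\approx_{\epsilon,\tau}\hat\Sigma_i\quad\text{and}\quad p_i\approx_{\epsilon,\tau}\hat p_i\qquad\text{for all }i.$$

In particular, the whitened covariance error satisfies
$$\|A_i^{-1/2}(\Sigma_i-\hat\Sigma_i)A_i^{-1/2}\|\le\epsilon\tag{2}$$
for every group with $\lambda n_i\ge C\epsilon^{-2}\log^3(1/\epsilon)\log(n/\delta)$.

The order $\log n/(\epsilon n)$ is needed already for $m=1$. Let $\phi_x$ be uniform on an orthonormal set, with expected count $\mu=c\epsilon^{-2}\log n$ per vector. For small $c$ and large $n$, the usual balls-into-bins estimate gives some count above $(1+4\epsilon)\mu$. This forces $\tau\ge\epsilon\mu/n$.

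### 4.3 Goodness of a Split

Theorem 1 does not by itself control effective dimensionality, because $\Sigma_i$ may have many eigenvalues below $\tau$. The same method does control it.

**Theorem 2 (Goodness cannot be overfitted).** *Suppose $K(x,x)=1$ for all $x$. With probability at least $1-\delta$, the following holds for every split and every $\lambda\le1$ satisfying Assumption 2 with $a=5$. There is a partition satisfying (2) for which*
$$\frac{p_i}{\hat p_i},\qquad\frac{S_i(\lambda p_i)}{\hat S_i},\qquad\frac{g(\lambda)}{\hat g(\lambda)}$$
*lie in $[1-\epsilon,1+\epsilon]$ for all $i$.*

One may therefore minimize $\hat g$ over all such splits, by any method. The value found is nearly the goodness of an actual partition with nearly the same cell masses.

### 4.4 Bound on the Error

**Theorem 3.** *With probability at least $1-\delta$ over $x_1,\dots,x_n$, the following holds for every split that is chosen from the covariates and satisfies Assumption 2 with $a=3$. For every $f\in\mathcal H$, the estimator of Section 3 satisfies*
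$$\mathbb E\|\hat f_C-f\|_{L_2}^2\le(1+4\epsilon)\Big(\frac1n\sum_{j=1}^n(f^*-f)^2(x_j)+\lambda\|f\|_{\mathcal H}^2+\frac{\sigma^2}{n}\hat g(\lambda)\hat S(\lambda)\Big).$$
*The expectation is over the noise, the unlabeled inputs and $T$.*

## 5 Bounds under Specific Cases

### 5.1 $f^*\in\mathcal H$

Taking $f=f^*$ in Theorem 3 gives
$$\mathbb E\,\mathrm{Err}(\hat f_C)\le(1+4\epsilon)\Big(\lambda\|f^*\|_{\mathcal H}^2+\frac{\sigma^2}{n}\hat g(\lambda)\hat S(\lambda)\Big).$$
This is (1), with no remainder term and no charge for selecting the split.

Suppose that the $j$-th eigenvalue of the kernel is $O(j^{-\alpha})$ with $\alpha>1$, and take $\lambda=n^{-\alpha/(\alpha+1)}$. By concavity, $\mathbb E\hat S(\lambda)\le S(\lambda)=O(n^{1/(\alpha+1)})$. Hence any covariate-based split with $\hat g=O(1)$ and $n_i\ge Cn^{\alpha/(\alpha+1)}\log n$ attains the minimax rate $n^{-\alpha/(\alpha+1)}$ in probability.

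### 5.2 $f^*\notin\mathcal H$

Theorem 3 and the triangle inequality give an oracle inequality against any single $f\in\mathcal H$. A main point of [1] is that piecewise fits can approximate $f^*$ better than a single fit. Such a gain on the sample is also realized by a partition.

**Corollary 1.** *Suppose $|f^*|\le M$. With probability at least $1-\delta$, every split has a partition such that, for all $i$ and all $f\in\mathcal H$,*
$$\mathbb E[(f-f^*)^2(x)\mathbf 1(x\in C_i)]\ \approx_{\epsilon,\;2\tau(\|f\|_{\mathcal H}^2+M^2)}\ \frac1n\sum_{j\in D_i}(f-f^*)^2(x_j).$$

This covers any local solver, and also splits that use the responses. It is an existence statement: the partition depends on $f^*$.

## 6 Examples

Both examples are noiseless and have $\|f^*\|_{\mathcal H}\le1$. The kernel and distribution depend on $n$, and the conclusions hold with probability $1-o(1)$.

**Proposition 1 (The logarithm is necessary).** *There is a problem, and a covariate-based split into two groups of size at least $n/4$, such that for every $\lambda\le(\log n)/n$ and every partition,*
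$$\mathrm{Err}(\hat f_C)\ge\frac{\log n}{128\,n}.$$

So no routing rule has error $O(\lambda)$ when $\lambda n=o(\log n)$. In contrast, noiseless ridge regression on $n_i$ i.i.d. points has expected error at most $(1+1/(\lambda n_i))^2\lambda\|f^*\|_{\mathcal H}^2$ [25, Theorem 1]. For a partition fixed in advance, and given that all $n_i\ge n/4$, the expected error is therefore at most $25\lambda$ as soon as $\lambda\ge1/n$.

**Proposition 2 (Nearest-centroid routing can fail).** *Let $\lambda=n^{-1/4}$. There is a problem, and a split that is a strict fixed point of Lloyd's algorithm for kernel 2-means, on which routing to the nearest centroid has error $1/400-o(1)$. On the same split, the rule of Section 3 with $\epsilon=1/2$ has expected error at most $3n^{-1/4}$.*

## 7 Conclusion

We have shown that every split of a sample has the second-order statistics of some partition of the input space. As a result, the fixed-partition error bound extends to arbitrary clustering of the covariates, at the sharp price of one logarithm in the group size.

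We do not know whether the factor $\log^3(1/\epsilon)$ can be removed, or whether the unlabeled inputs can be avoided. Our routing rule also consults every group, so it keeps the local fits cheap but does not keep prediction cheap.

## 8 Appendix

### 8.1 Definitions and Notation

Let $v_x=(\phi_x,1)/\sqrt2\in\mathcal H\oplus\mathbb R$, so that $\|v_x\|\le1$. For a list $z$ of at most $2n$ inputs and an integer $k\ge1$, let $\Psi_k(z)$ be the set of functions
$$\psi(x)=\Big\langle\phi_x,\Big(I+\sum_{s=1}^k\omega_s\,\phi_{z_{j_s}}\otimes\phi_{z_{j_s}}\Big)^{-1}\phi_x\Big\rangle,$$
where each $\omega_s\in[0,n]$ is a multiple of $n^{-2}$. Then $0\le\psi\le1$ and $|\Psi_k(z)|\le n^{6k}$.

A *test* over $z$ is a function with a given representation
$$w(x)=\langle v_x,Wv_x\rangle+\beta\psi(x),\qquad W\succeq0,\quad\beta\ge0,\quad\psi\in\Psi_k(z),$$
where $W$ is trace class. Its *cost* is $|w|=\mathrm{Tr}\,W+\beta k$, and $0\le w\le|w|$. The term $\beta\psi$ is needed only for Theorem 2.

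For tests $w_1,u_1,\dots,w_m,u_m$ and $a\ge0$, put
$$h^a(x)=\min_{i\le m}\big\{w_i(x)-u_i(x)+a\,(w_i(x)+u_i(x))\big\}.$$
The following lemma is the dual form of Theorem 1.

**Lemma 1.** *Let $\tau_0=C\log^3(1/\epsilon)\log(n/\delta)/(\epsilon n)$. With probability at least $1-\delta$, for every $m\le n$ and every family of $2m$ tests over $x_1,\dots,x_n$ with total cost at most 1,*
$$\mathbb E\,h^0(x)\le\frac1n\sum_{j=1}^nh^\epsilon(x_j)+\tau_0 .$$

To prove it, we describe a test at every resolution. Fix inputs $z_1,\dots,z_{2n}$ and an integer $\Lambda\in[1,n]$, and let $\zeta=2^{-\Lambda}$. A *bracket* is a list of intervals $[\underline w_j,\overline w_j]$, $j\le2n$. It is *$r$-accurate* for $w$ if, for every $j$,
$$\underline w_j\le w(z_j)\le\overline w_j\qquad\text{and}\qquad\overline w_j-\underline w_j\le c_1\big(r\sqrt{w(z_j)}+r^2+\zeta\,w(z_j)\big).\tag{3}$$

**Lemma 2.** *For a suitable absolute constant $c_1\ge1$, there are probability measures $\nu_1,\nu_2,\dots$ on brackets, depending only on $z$ and $\Lambda$, with the following property. For every test $w$ over $z$, the numbers*
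$$L_q(w)=-\log\nu_q\{\text{brackets that are }2^{-q}\text{-accurate for }w\}$$
*satisfy*
$$\sum_{q\ge1}4^{-q}L_q(w)\le C\big(\Lambda^2|w|\log n+1/n\big).$$

The bound is on the sum over all resolutions. Bounding each term separately would cost a second factor $\log n$.

### 8.2 Proof of Lemma 2

Write $r=2^{-q}$. We treat the two summands of $w$ separately. Adding independent brackets for them adds the values of $L_q$ and at most doubles $c_1$. For each summand, the measure outputs the trivial bracket $[0,r^2]$ with probability $1-1/n$. So $L_q\le2/n$ when the summand is at most $r^2$ at every $z_j$. It remains to describe what is done with probability $1/n$.

**The summand $\beta\psi$.** Draw $k$ with probability $2^{-k}$, then $\psi$ uniformly from $\Psi_k(z)$, and an integer $b\ge1$ with probability $1/(b(b+1))$. Output $[(b-1)r^2\psi(z_j),\,br^2\psi(z_j)]$.

If $\beta>r^2$, the true $k$ and $\psi$ together with $b=\lceil\beta/r^2\rceil$ give an accurate bracket. Hence $L_q\le Ck\log n+2\log(\beta/r^2)$. Multiplying by $r^2$ and summing over $r^2<\beta$ gives at most $C\beta k\log n$.

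From now on, let $v_j=v_{z_j}$ and $w_j=\langle v_j,Wv_j\rangle$.

**Greedy reduction.** Start with $\Pi_0=0$. Given the projection $\Pi_{s-1}$, choose $j_s$ to maximize $\|W^{1/2}(I-\Pi_{s-1})v_j\|$, and stop if the maximum is zero. Let $e_s$ be the unit vector along $(I-\Pi_{s-1})v_{j_s}$, and put
$$\Pi_s=\Pi_{s-1}+e_s\otimes e_s,\qquad b_s=\langle e_s,We_s\rangle .$$
Since $\|v_{j_s}\|\le1$, the number $b_s$ is at least the square of the maximum at step $s$. Since the $e_s$ are orthonormal,
$$\sum_sb_s\le\mathrm{Tr}\,W.\tag{4}$$
This sequence has at most $2n$ terms and does not depend on $r$.

Given $r$, let $d$ be the first index with $\max_j\|W^{1/2}(I-\Pi_d)v_j\|\le r$. Then $b_s>r^2$ for all $s\le d$. If $d=0$, the trivial bracket is accurate, so assume $d\ge1$. Define
$$B=(\langle e_s,We_{s'}\rangle)_{s,s'\le d},\qquad a_j=(\langle e_s,v_j\rangle)_{s\le d},\qquad w'_j=a_j^\top Ba_j .$$
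Then $\|a_j\|\le1$ and $|\sqrt{w'_j}-\sqrt{w_j}|\le r$. The vectors $a_j$ are determined by $j_1,\dots,j_d$, without knowledge of $W$.

**Gaussian description.** For $l=1,\dots,\Lambda$, let $t_l=4^lr^2$ and $\kappa_l=\lceil8\cdot4^l\log(16n^2)\rceil$. Let $Q$ be the law of independent vectors $Y_{l,1},\dots,Y_{l,\kappa_l}\sim\mathcal N(0,B+t_lI)$. Put
$$\hat w_{jl}=\frac1{\kappa_l}\sum_{p=1}^{\kappa_l}\langle Y_{l,p},a_j\rangle^2-t_l\|a_j\|^2 .$$
We use the bound $\mathbb P(|\chi^2_\kappa/\kappa-1|>s)\le2e^{-\kappa s^2/8}$, valid for $0<s\le1$, with $s=2^{-l}$. A union bound shows that, with $Q$-probability at least $1/2$, the number $y=w'_j$ satisfies
$$|\hat w_{jl}-y|\le2^{-l}y+2^lr^2\qquad(l=1,\dots,\Lambda)\tag{5}$$
for every $j$. Call this event $\mathcal G$.

Let $I_j$ be the interval of all $y\ge0$ satisfying (5). The *decoded bracket* consists of the intervals
$$\{y'\ge0:\ |\sqrt{y'}-\sqrt y|\le r\text{ for some }y\in I_j\}.$$
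On $\mathcal G$, the $j$-th interval contains $w_j$. Moreover, any $y\in I_j$ satisfies
$$|y-w'_j|\le2^{-l}(y+w'_j)+2^{l+1}r^2\le\tfrac12|y-w'_j|+2(2^{-l}w'_j+2^lr^2).$$
Choose $l\in[1,\Lambda]$ with $2^l$ as close as possible to $\sqrt{w'_j}/r$. This gives
$$|y-w'_j|\le C\big(r\sqrt{w'_j}+r^2+\zeta w'_j\big).$$
Widening by $r$ on the square-root scale, and replacing $w'_j$ by $w_j$, changes only the constant. So the decoded bracket satisfies (3) on $\mathcal G$.

**The measure.** Draw $d$ and $j_1,\dots,j_d$ uniformly from $[2n]$. Draw integers $k_1,\dots,k_d\ge1$ independently, each equal to $k$ with probability $1/(k(k+1))$. Draw the $Y_{l,p}$ independently from $\mathcal N(0,\mathrm{diag}(k_sr^2)+t_lI)$, and call their conditional law $R$. Output the decoded bracket. If it is undefined, because the chosen vectors are dependent or some $I_j$ is empty, output the trivial bracket. This procedure does not involve $W$.

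Consider the greedy values of $d,j_1,\dots,j_d$, together with $k_s=\lceil b_s/r^2\rceil$. The negative logarithm of their probability is at most
$$\sum_{s\le d}\big(C\log n+2\log(b_s/r^2)\big).\tag{6}$$
For these values, $B_{ss}=b_s\le k_sr^2\le2b_s$. Also $\det(B+t_lI)\ge t_l^d$. The formula for the divergence between Gaussians therefore gives
$$\mathrm{KL}(Q\|R)\le\frac12\sum_{l=1}^\Lambda\kappa_l\sum_{s\le d}\log(1+2b_s/t_l).$$
Since $Q(\mathcal G)\ge1/2$, data processing gives $-\log R(\mathcal G)\le2\,\mathrm{KL}(Q\|R)+2\log2$. Because $b_s>r^2$, the terms with $l=1$ absorb both (6) and the constant. In all cases, then,
$$r^2L_q\le\frac{2r^2}n+C\log n\sum_{s:\,b_s>r^2}\ \sum_{l=1}^\Lambda t_l\log(1+2b_s/t_l).$$

**Summing over resolutions.** Fix $s$ and $l$. As $q$ varies with $r^2<b_s$, the number $t=t_l$ runs through distinct powers of 4 below $4^lb_s$.

- A term with $t\le b_s$ is at most $\sqrt{2b_st}$. These terms sum to at most $3b_s$.
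- There are at most $l$ other terms, and each is at most $2b_s$.

Summing over $l$, and then over $s$ using (4), proves the lemma. ∎

### 8.3 Proof of Lemma 1

Let $\zeta=2^{-\Lambda}$ be the largest power of 2 not exceeding $\epsilon/(8c_1)$. Then $\Lambda\le C\log(1/\epsilon)$. If $\Lambda>n$, then $\tau_0\ge3$ and the claim is trivial. So assume $\Lambda\le n$, and fix $m$.

**Symmetrization.** Let $\Delta$ be the supremum of $n\mathbb Eh^0(x)-\sum_jh^\epsilon(x_j)$ over families of total cost at most 1. It is measurable, since a countable dense set of parameters suffices.

Add an independent copy of the sample, giving inputs $z_1,\dots,z_{2n}$. Let $J$ contain one uniformly chosen index from each pair $\{j,n+j\}$, independently, and let $J'$ be its complement. Write $h^a_j=h^a(z_j)$ and
$$\Delta'=\sup\Big(\sum_{j\in J'}h^0_j-\sum_{j\in J}h^\epsilon_j\Big),$$
where the tests now range over all of $z$. By Jensen's inequality, $\mathbb Ee^{\theta\Delta}\le\mathbb Ee^{\theta\Delta'}$ for every $\theta>0$. We condition on $z$ from now on.

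**Approximations.** Fix a family of tests. For each $q\ge1$, fix $2^{-q}$-accurate brackets for all its members. Put $s_{ij}=w_i(z_j)+u_i(z_j)\le1$. Let $s_j=s_{ij}$ for an index $i$ attaining the minimum in $h_j^{\epsilon/2}$. Then
$$|h_j^{\epsilon/2}|\le2s_j,\qquad h^0_j\le h^{\epsilon/2}_j-\tfrac\epsilon2s_j .\tag{7}$$
Using the brackets at resolution $r=2^{-q}$, define
$$G_{qj}=\min_i\big\{(1+\tfrac\epsilon2)\overline w_{ij}-(1-\tfrac\epsilon2)\underline u_{ij}\big\}.$$
By (3), for every $i$,
$$h_j^{\epsilon/2}\le G_{qj}\le(w_i-u_i)(z_j)+\tfrac\epsilon2s_{ij}+2c_1\big(r\sqrt{s_{ij}}+r^2+\zeta s_{ij}\big).$$
Apply this to the minimizer for $h^{\epsilon/2}_j$, and then to the minimizer for $h^\epsilon_j$. In the second case, use $r\sqrt s\le\zeta s+r^2/\zeta$ and $4c_1\zeta\le\epsilon/2$. We obtain
$$G_{qj}\le h_j^{\epsilon/2}+2c_1(r\sqrt{s_j}+r^2+\zeta s_j),\qquad G_{qj}\le h_j^\epsilon+4c_1r^2/\zeta .$$
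In particular, $|G_{qj}|\le(2+6c_1)r^2$ when $s_j\le r^2$.

Let $H_{qj}=0$ if $|G_{qj}|\le(2+6c_1)r^2$, and let $H_{qj}=G_{qj}$ otherwise. Put $H_{0j}=0$ and $c_2=2+12c_1$. The bounds above give, for all $q\ge0$:

- **(a)** $H_{qj}=0$ if $2^{-q}\ge\sqrt{s_j}$.
- **(b)** $|H_{qj}-h_j^{\epsilon/2}|\le c_22^{-q}\sqrt{s_j}$ if $2^{-q}\ge\zeta\sqrt{s_j}$.
- **(c)** $H_{qj}$ is within distance $c_24^{-q}/\zeta$ of the interval $[h_j^{\epsilon/2},h_j^\epsilon]$.

For (b), use (a) and (7) when $s_j\le r^2$. Otherwise, both $r^2$ and $\zeta s_j$ are at most $r\sqrt{s_j}$.

**A chain with bounded steps.** Let $M_q=3c_24^{-q}/\zeta$ and $F_{0j}=0$. Let $F_{qj}$ be the point of $[F_{q-1,j}-M_q,\,F_{q-1,j}+M_q]$ nearest to $H_{qj}$. Put $\ell_{qj}=F_{qj}-F_{q-1,j}$.

The tolerance in (c) drops by exactly $M_q$ between steps $q-1$ and $q$. By induction, $F_{qj}$ also satisfies (c). Therefore
$$h_j^{\epsilon/2}\le\sum_{q\ge1}\ell_{qj}\le h_j^\epsilon .\tag{8}$$
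As long as $2^{-q}\ge\zeta\sqrt{s_j}$, property (b) gives
$$|H_{qj}-H_{q-1,j}|\le3c_22^{-q}\sqrt{s_j}\le M_q,$$
so that $F_{qj}=H_{qj}$. The steps now fall into three ranges.

- If $2^{-q}\ge\sqrt{s_j}$, then $\ell_{qj}=0$ by (a).
- At most $\Lambda$ values of $q$ satisfy $\zeta\sqrt{s_j}\le2^{-q}<\sqrt{s_j}$. Each has $4^q\ell_{qj}^2\le9c_2^2s_j$.
- Over the remaining values of $q$, we have $\sum4^q\ell_{qj}^2\le\sum4^qM_q^2\le12c_2^2s_j$.

Hence
$$\sum_q4^q\ell_{qj}^2\le21c_2^2\Lambda s_j .\tag{9}$$
Put $\Gamma=420c_2^2\Lambda/\zeta$ and $\theta_q=4^q/\Gamma$, and define
$$V_q=\sum_{j\in J'}\theta_q\ell_{qj}-\sum_{j\in J}\theta_q\ell_{qj}-10\sum_{j\in J'}(\theta_q\ell_{qj})^2 .$$
By (9), $10\sum_q\theta_q\ell_{qj}^2\le\epsilon s_j/2$. Together with (7) and (8), this gives
$$\sum_{j\in J'}h^0_j-\sum_{j\in J}h^\epsilon_j\le\Gamma\sum_{q\ge1}4^{-q}V_q .\tag{10}$$

**Exponential moments.** The variable $V_q$ is a function of $J$ and of the brackets at resolutions $1,\dots,q$. It is defined for arbitrary brackets, and we always have $|\theta_q\ell_{qj}|\le\theta_qM_q\le1/10$.

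For $|a|,|b|\le1/10$, let $\xi=a-b-10a^2$ and $\xi'=b-a-10b^2$. Then $\xi^2$ and $\xi'^2$ are at most $5(a^2+b^2)$. The inequality $e^\xi\le1+\xi+\xi^2$, valid for $\xi\le1$, gives $(e^\xi+e^{\xi'})/2\le1$. Multiplying over the $n$ pairs shows that $\mathbb E_Je^{V_q}\le1$ for any fixed brackets.

Let $Z_q$ be the integral of $e^{V_q}$ against $\nu_1^{\otimes2m}\otimes\dots\otimes\nu_q^{\otimes2m}$. It does not depend on the tests, and $\mathbb E_JZ_q\le1$.

Given the tests, draw all brackets independently from the measures $\nu_p$, each conditioned on being accurate. Let $L_p=\sum_i(L_p(w_i)+L_p(u_i))$. By Jensen's inequality, the average of $V_q$ over this draw is at most $\log Z_q+\sum_{p\le q}L_p$.

Inequality (10) holds for every such draw, and the $V_q$ are uniformly bounded. Averaging it, and applying Lemma 2 with $2m\le2n$, gives
$$\Delta'/\Gamma\le\sum_q4^{-q}\log Z_q+C\Lambda^2\log n .$$
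The weights $3\cdot4^{-q}$ sum to one. Convexity therefore yields $\mathbb Ee^{3\Delta'/\Gamma}\le\exp(C\Lambda^2\log n)$.

The same bound holds for $\Delta$. By Markov's inequality, with probability at least $1-\delta/n$,
$$\Delta\le C\,\Gamma\big(\Lambda^2\log n+\log(n/\delta)\big)\le n\tau_0 .$$
A union bound over $m\le n$ completes the proof. ∎

### 8.4 Proof of Theorem 1 and Corollary 1

**Lemma 3.** *On the event of Lemma 1, take any split and any functions $\psi_i\in\Psi_{k_i}(x_1,\dots,x_n)$. There is a partition such that, for all $i$,*
$$\mathbb E[v_x\otimes v_x\mathbf 1_{C_i}]\approx_{\epsilon,2\tau_0}\frac1n\sum_{j\in D_i}v_{x_j}\otimes v_{x_j},\qquad \mathbb E[\psi_i\mathbf 1_{C_i}]\approx_{\epsilon,2k_i\tau_0}\frac1n\sum_{j\in D_i}\psi_i(x_j).$$

*Proof.* A *soft partition* is a tuple $\pi\in L_\infty(\mathcal P)^m$ with $\pi_i\ge0$ and $\sum_i\pi_i=1$. Soft partitions form a convex, weak-$*$ compact set. Consider the families of total cost at most 1 in which $w_i$ and $u_i$ both use the given $\psi_i$ and $k_i$. Their parameters form a convex set. Define
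$$\Theta(\pi;w,u)=\sum_i\Big(\mathbb E[\pi_i(w_i-u_i)]-\frac1n\sum_{j\in D_i}\big((1+\epsilon)w_i-(1-\epsilon)u_i\big)(x_j)\Big).$$
For fixed tests, assign each $x$ to an index minimizing $w_i(x)-u_i(x)$. This shows that
$$\min_\pi\Theta\le\mathbb Eh^0(x)-\frac1n\sum_jh^\epsilon(x_j)\le\tau_0 .$$
The function $\Theta$ is affine and continuous in each argument. By Sion's minimax theorem, a single $\pi$ satisfies $\Theta\le\tau_0$ for all these families.

Take only one test to be nonzero, equal either to $\langle e,v_x\rangle^2$ for a unit vector $e$, or to $\psi_i/k_i$. This gives the claimed inequalities, with $\pi_i$ in place of $\mathbf 1_{C_i}$ and $\tau_0$ in place of $2\tau_0$.

It remains to remove the randomization, as in [26]. By separability, $\mathcal X$ is a countable disjoint union of measurable sets on which $v_x\otimes v_x$ and every $\psi_i$ vary by at most $\tau_0$. Since $\mathcal P$ is atomless, each such set $E$ can be divided into pieces of masses $\mathbb E[\pi_i\mathbf 1_E]$. Let $C_i$ be the union of the $i$-th pieces. Each integral then changes by at most $\tau_0$. ∎

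Compressing the first relation of Lemma 3 to $\mathcal H$ and to $\mathbb R$ proves Theorem 1, with $\tau=4\tau_0$.

For Corollary 1, apply Theorem 1 to the kernel $\frac12\big(K(x,x')+f^*(x)f^*(x')/M^2\big)$. In its RKHS, the function $f-f^*$ has squared norm at most $2(\|f\|_{\mathcal H}^2+M^2)$. Evaluate the operator inequalities on this function. ∎

### 8.5 Proof of Theorem 2

It suffices to prove the claims with $O(\epsilon)$ in place of $\epsilon$, for small $\epsilon$. Assumption 2 with $a=5$ gives $4\tau_0\le\epsilon^3\lambda_i$, $n\lambda\ge4$ and $n\epsilon\ge1$. Since $\|\hat\Sigma_i\|\le\mathrm{Tr}\,\hat\Sigma_i=\hat p_i$, we also have $\hat S_i\ge1/(1+\lambda)\ge1/2$.

We use the following sparsification theorem [27, Section 4]. *Suppose that a finite sum $\sum_ja_j\otimes a_j$ has norm at most 1 and trace at most $\kappa$, where $\kappa\ge1$. Then there are weights $b_j\ge0$, at most $C\kappa/\epsilon^2$ of them nonzero, with $\|\sum_j(b_j-1)a_j\otimes a_j\|\le\epsilon$.*

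Apply it to $a_j=(nA_i)^{-1/2}\phi_{x_j}$ for $j\in D_i$, with $\kappa=2\hat S_i$. We obtain an operator
$$B_i=\lambda_i\Big(I+\sum_{j\in D_i}\omega_j\,\phi_{x_j}\otimes\phi_{x_j}\Big)\approx_{\epsilon,0}A_i$$
with at most $k_i=\lceil C\hat S_i/\epsilon^2\rceil$ nonzero weights. Since $\|\phi_{x_j}\|=1$, each weight satisfies $\omega_j\le\|B_i\|/\lambda_i\le4/\lambda\le n$.

Round the weights down to multiples of $n^{-2}$. This changes $B_i$ by at most $\lambda_i/n$ in norm, so now $B_i\approx_{2\epsilon,0}A_i$. The function $\psi_i(x)=\lambda_i\langle\phi_x,B_i^{-1}\phi_x\rangle$ belongs to $\Psi_{k_i}$.

Take the partition that Lemma 3 provides for these functions. Its first relation gives (2) and $p_i=(1+O(\epsilon))\hat p_i$. Hence $\Sigma_i+\lambda p_iI\approx_{O(\epsilon),0}B_i$. Its second relation, divided by $\lambda_i$, gives
$$\mathrm{Tr}(\Sigma_iB_i^{-1})=(1+O(\epsilon))\,\mathrm{Tr}(\hat\Sigma_iB_i^{-1})+O(k_i\tau_0/\lambda_i)=(1+O(\epsilon))\hat S_i .$$
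Therefore $S_i(\lambda p_i)=(1+O(\epsilon))\hat S_i$.

The split with one group also satisfies Assumption 2, so $S(\lambda)=(1+O(\epsilon))\hat S(\lambda)$. The claim for $g$ follows. ∎

### 8.6 Proof of Theorem 3

Condition on covariates for which the conclusion of Theorem 1 holds. Assumption 2 with $a=3$ gives $\tau\le\lambda_i$. Hence there is a partition $C_1^*,\dots,C_m^*$ with
$$\mathbb E[a_i(x)\otimes a_i(x)\mathbf 1(x\in C_i^*)]\preceq(1+\epsilon)I.\tag{11}$$
The same assumption gives $\gamma N\ge\log(2N)/\epsilon\ge1$.

**Bound on the routed covariances.** Let $\Phi=\sum_i\mathrm{Tr}(e^{X_i}-I-X_i)$, and let $\Phi_t$ be its value after step $t$. Since $\gamma\|a_i(x)\|^2\le\epsilon$, we always have $\sum_i\mathrm{Tr}X_i\le\epsilon N$.

Consider an update $X\mapsto X+\gamma\,a\otimes a$. Apply the Golden–Thompson inequality $\mathrm{Tr}\,e^{X+Y}\le\mathrm{Tr}(e^Xe^Y)$ on a finite-dimensional space containing $a$ and the range of $X$. It shows that $\Phi$ increases by at most
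$$(1+\epsilon)\gamma\langle a,e^Xa\rangle-\gamma\|a\|^2\le(1+\epsilon)\gamma\langle a,(e^X-I)a\rangle+\epsilon^2 .$$
The rule minimizes the last inner product, so it does at least as well as the partition $C^*$. By (11), the conditional mean of that inner product is at most
$$(1+\epsilon)\sum_i\mathrm{Tr}(e^{X_i}-I)\le(1+\epsilon)(\Phi_{t-1}+\epsilon N).$$
Put $\kappa=(1+\epsilon)^2\gamma$. Since $\kappa\epsilon N+\epsilon^2\le\kappa N$, we obtain
$$\mathbb E\Phi_t+N\le(1+\kappa)(\mathbb E\Phi_{t-1}+N),\qquad\text{so}\qquad\mathbb E\Phi_N+N\le Ne^{\kappa N}.$$
At the end, $e^{\|X_i\|}\le2(\Phi_N+N)$. Jensen's inequality gives
$$\mathbb E\|X_i\|\le\kappa N+\log(2N)\le(1+4\epsilon)\gamma N .$$
The rule $\rho_t$ is independent of $x'_t$. Hence the covariances $\Sigma_i$ of the output partition satisfy $\mathbb EX_i=\gamma N\,A_i^{-1/2}(\mathbb E\Sigma_i)A_i^{-1/2}$. It follows that
$$\mathbb E\Sigma_i\preceq(1+4\epsilon)A_i .\tag{12}$$

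**Bound on the local fits.** Write $\|u\|_i^2=\langle u,A_iu\rangle$ and $r_j=(f^*-f)(x_j)$. The normal equations give $\hat f_i-f=\xi_i+\xi'_i$, where
$$\xi_i=A_i^{-1}\Big(\frac1n\sum_{j\in D_i}r_j\phi_{x_j}-\lambda_if\Big),\qquad\xi_i'=A_i^{-1}\frac1n\sum_{j\in D_i}\eta_j\phi_{x_j}.$$
By Cauchy–Schwarz,
$$\|\xi_i\|_i^2=\frac1n\sum_{j\in D_i}r_j\xi_i(x_j)-\lambda_i\langle f,\xi_i\rangle\le\Big(\frac1n\sum_{j\in D_i}r_j^2+\lambda_i\|f\|_{\mathcal H}^2\Big)^{1/2}\|\xi_i\|_i .$$
The split does not depend on the noise. So $\xi'_i$ has mean zero, and $\mathbb E\|\xi'_i\|_i^2\le\sigma^2\hat S_i/n$.

**Overall bound.** Given the covariates, the output partition is independent of the noise. By (12),
$$\mathbb E\|\hat f_C-f\|_{L_2}^2\le(1+4\epsilon)\sum_i\mathbb E\|\hat f_i-f\|_i^2 .$$
Insert the two local bounds, and use $\sum_i\lambda_i=\lambda$ and $\sum_i\hat S_i=\hat g(\lambda)\hat S(\lambda)$. ∎

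### 8.7 Proofs of Propositions 1 and 2

**Proposition 1.** Let $L=\lfloor\sqrt n\rfloor$, and let $u_1,u_2,e_1,\dots,e_L$ be orthonormal. Use the linear kernel on the inputs $e_k$ and $a_{ik}=(u_i-e_k)/\sqrt2$, where $i\in\{1,2\}$ and $k\le L$. Give each $e_k$ mass $q=(\log n)/(4n)$, and spread the remaining mass evenly over the $a_{ik}$. Let $f^*=\langle(u_1+u_2)/\sqrt2,\cdot\rangle$. Then $f^*(a_{ik})=1/2$ and $f^*(e_k)=0$.

By the Chernoff bound, with probability $1-o(1)$ every $a_{ik}$ occurs at least $\sqrt n/3$ times. The number of unobserved $e_k$ has mean $L(1-q)^n\sim n^{1/4}$. It is a sum of negatively correlated indicators, so by Chebyshev's inequality some $e_k$ is unobserved with probability $1-o(1)$. Fix the first such $k$.

Let $D_1$ contain the copies of $a_{1k}$, of $a_{2l}$ for $l\ne k$, and of every observed $e_l$. Let $D_2$ contain the rest. For large $n$, both groups have at least $n/4$ points.

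In group $i$, every input other than $a_{ik}$ is orthogonal to both $a_{ik}$ and $e_k$. If $a_{ik}$ occurs $N_i$ times, it follows that
$$\hat f_i(e_k)=-\frac1{2\sqrt2}\cdot\frac{N_i}{N_i+n_i\lambda}.$$
We have $n_i\lambda\le\log n\le N_i$. So both fits have squared error at least $1/32$ at $e_k$, and $\mathrm{Err}(\hat f_C)\ge q/32$ for every partition. ∎

**Proposition 2.** Let $x=(s,u)$, where $s$ equals $-1,0,1$ with probabilities $\frac18,\frac34,\frac18$, and $u$ is independent and uniform on $[n^3]$. Put
$$K(x,x')=\frac{ss'}{100}+\frac12\mathbf 1(u=u'),\qquad f^*(x)=\frac s{10}.$$
With probability $1-o(1)$, the $u_j$ are distinct, $(1/4+o(1))n$ of the $s_j$ are nonzero, and $|\sum_js_j|\le n^{2/3}$.

Start with $D_1=\{j:s_j\ne0\}$ and its complement $D_2$. Let $\mu_i$ be the mean of $s$ on $D_i$. Move points of the majority sign from $D_1$ to $D_2$, one at a time. After $|\sum_js_j|$ moves, the difference $\mu_1-\mu_2$ has reached or crossed zero. Throughout, $n_1\sim n/4$ and $n_2\sim3n/4$, so each move changes the difference by at most $11/n$ for large $n$. Stop when $|\mu_1-\mu_2|\le11/n$.

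The squared distance from $\phi_x$ to the centroid of group $i$ is
$$\frac{(s-\mu_i)^2}{100}+\frac12\mp\frac1{2n_i},$$
with the minus sign exactly when $u$ occurs in $D_i$. The first term differs between the two groups by at most $0.44/n$.

- For a training point, the last term favours its own group by at least $2/n$. So the split is a strict fixed point of Lloyd's algorithm.
- For an input with unseen $u$, the last term favours group 2 by $(4/3+o(1))/n$. So all inputs outside a set of mass $n^{-2}$ are routed to group 2.

Group 2 has at most $n^{2/3}$ nonzero responses. Hence $\|\hat f_2\|_{\mathcal H}\le n^{2/3}/(n_2\lambda)\to0$, and the error tends to $\|f^*\|_{L_2}^2=1/400$.

The last claim is Theorem 3 with $\epsilon=1/2$, $\delta=1/n$ and $\sigma=0$. ∎
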